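# Logarithmically many recourse policies for random two-stage robust knapsack problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solutions of the two-stage robust knapsack problem of Arslan and Detienne combine many recourse policies, yet in their experiments two policies are almost as good. We ask at what rate the loss decreases with the number $K$ of policies when the number $n$ of items is large. For binary recourse with a fixed number of packing constraints and any convex set of bounded costs, we bound the loss by $n2^{-\Omega(K)}+O(1)$, provided that the fractional coordinates of an optimal convexified recourse solution are not concentrated near 0 and 1. We then determine the exact exponent for the Arslan–Detienne problem with budgeted uncertainty and independent, continuously distributed items, under a nondegeneracy assumption. Up to a bounded additive term, the loss is $n2^{-(\mathrm H(h)+o(1))K}$. Here $\mathrm H$ is the binary entropy, and $h$ is the fill ratio of the items whose treatment depends on the scenario. In this model, $(1+o(1))(1-\alpha)\log_2 n/\mathrm H(h)$ policies are therefore necessary and sufficient for a loss of at most $n^\alpha$, for $0<\alpha<1$.

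## 1 Introduction and literature review

In two-stage robust optimization, some decisions are postponed until the uncertain data are known. When only the objective is uncertain, the problem reads

$$\mathrm{opt}=\min_{x\in\mathcal X}\; c^{\mathrm T}x+\max_{\xi\in\Xi}\;\min_{y\in\mathcal Y(x)}(f+Q\xi)^{\mathrm T}y, \tag{1}$$

where $\Xi$ is compact and convex and, in this paper, $\mathcal X$ and $\mathcal Y(x)$ are binary sets. By the minimax theorem,

$$\mathrm{opt}=\min_{x\in\mathcal X,\;y\in\operatorname{conv}\mathcal Y(x)}\; c^{\mathrm T}x+\max_{\xi\in\Xi}\,(f+Q\xi)^{\mathrm T}y. \tag{2}$$

Arslan and Detienne [1] solve (2) by branch-and-price. The $K$-adaptability approach [4, 7] instead prepares $K$ policies and implements the best of them. Its value $\mathrm{opt}_K$ is obtained from (2) by allowing only convex combinations of at most $K$ elements of $\mathcal Y(x)$.

The knapsack experiments of [1] compare the two approaches. The best branch-and-price solutions mostly have 10 to 40 active columns. Nevertheless, on instances with 20 and 30 items, two policies lose less than 1% on average. The authors expect this loss to grow with the number of items, and ask whether such good behavior is common. We study a quantitative question suggested by these observations: in a large knapsack, by what factor does one more policy reduce the loss?

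**Example 1.1.** Four of seven items must be chosen. Item $j$ costs $\xi_j/j$, where $\xi$ lies in the unit simplex. Problem (2) minimizes $\max_j y_j/j$ subject to $\sum_jy_j=4$, so its solution is $y_j=j/7$. This solution combines the policies $\{4,5,6,7\}$, $\{2,3,6,7\}$ and $\{1,3,5,7\}$ with weights $4/7$, $2/7$ and $1/7$.

The policies in Example 1.1 are the binary digits of the numbers $j$, which suggests that $K$ policies might give precision $2^{-K}$. The obstacle is that every digit position must be a feasible policy. In the example, each position happens to contain exactly four ones. In general the digits must be balanced, and we show that the resulting precision is governed by an entropy.

Existing bounds are of two kinds. The first concerns exactness: $n+1$ policies suffice for $n$ recourse variables [5, 7], with refinements in terms of the dimension of the uncertainty [7, 10]. The second concerns approximation. Kurtz [9] gives guarantees for general binary sets that improve polynomially with $K$. Maurey's sampling argument [14] gives a loss of $O(n/\sqrt K)$ for bounded costs. Geometric rates are known for the approximate Carathéodory problem at interior points [6, 11]. There, the number of vertices needed to halve the error grows with the dimension and with the inverse distance to the boundary.

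Our rates do not depend on the dimension, and they allow some coordinates to be arbitrarily close to 0 or 1.

- Theorem 1 gives an explicit geometric rate for recourse with $R$ packing constraints. The rate depends on a weighted average distance of the fractional coordinates from $\{0,1\}$.
- Theorem 2 raises the exponent to an entropy when the items with nearly integral coordinates have a small share of the weight.
- Theorem 3 shows that this exponent is exact for random instances of the knapsack problem of [1], under Assumptions 3.1 and 3.2. The model includes the first stage, outsourcing and repair.

Several tools come from earlier work. We restart an approximation on its rescaled residual as in [11], round through vertices of a linear system as in [3], and use a Lagrangian bound of the type studied in [2]. The second-moment calculation in Proposition 2.3 adapts subset-sum hashing [8]. The threshold $2^{-\mathrm H(h)}$ and the use of randomly perturbed geometric weights are familiar from biased Bernoulli convolutions [12, 13]. Those results describe the distribution of a random expansion. Here we must expand prescribed numbers while meeting the capacity constraints in every digit position.

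Section 2 develops the approximation results for packing constraints. Section 3 applies them to robust problems and proves the matching lower bound. Section 4 concludes.

## 2 Methodological development

Fix a nonzero matrix $D\in\mathbb R_+^{R\times n}$ with columns $d_i$, and a point $w\in[0,1]^n$. A *packing* is a vector $y\in\{0,1\}^n$ with $Dy\le Dw$. Let $e_K(w)$ be the $\ell_1$ distance from $w$ to the set of convex combinations of at most $K$ packings. Since $0$ is a packing, $e_K(w)\le n$. We write
$$\mathrm H(h)=-h\log_2h-(1-h)\log_2(1-h).$$

For $\alpha,\alpha'\in\mathbb R^n_+$, a comparison of support functions gives

$$\{Dv:|v|\le\alpha\}\subseteq\{Dv:|v|\le\alpha'\}\iff \sum_i\alpha_i|\zeta^{\mathrm T}d_i|\le\sum_i\alpha'_i|\zeta^{\mathrm T}d_i|\quad\forall\zeta\in\mathbb R^R. \tag{3}$$

### 2.1 Balanced expansions

We produce the digits in groups, and at first allow each item to choose its digits at random.

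**Definition 2.1.** A *target* is a point $v\in[0,1]^n$ with $Dv=Dw$. Let $\mathcal J=\prod_iJ_i$ be a product of closed subintervals of $[0,1]$. A *step* from $v$ into $\mathcal J$, of length $\ell$ and ratio $\theta\in(0,1)$, consists of weights $\lambda\in\mathbb R^\ell_+$ with sum $1-\theta$ and finitely supported random pairs $(b_i,W_i)\in\{0,1\}^\ell\times J_i$ such that

$$v_i=\lambda^{\mathrm T}b_i+\theta W_i\quad\text{for every item $i$ and every outcome,} \tag{4}$$

$$\sum_id_i\,\mathbb E[b_{ik}]=Dw\quad\text{for }k=1,\dots,\ell. \tag{5}$$

**Proposition 2.1.** *Suppose there is a step from $w$ into $\mathcal J$ of length $\ell_0$ and ratio $\theta_0$. Suppose also that every target in $\mathcal J$ has a step into $\mathcal J$ of length $\ell$ and ratio at most $\theta$. Then, for integers $j\ge0$ and $K\ge\ell_0+j\ell$,*
$$e_K(w)\le n\theta_0\theta^j+R\max\{\ell_0,\ell\}.$$

*Proof.* Consider a step from $v$ of length $\ell'$ and ratio $\theta'$. Regard the probabilities of its outcomes as nonnegative variables. They satisfy $n$ normalization equations and the $R\ell'$ equations (5). A vertex of this system has at most $n+R\ell'$ nonzero entries. We may therefore assume that at most $R\ell'$ items have more than one outcome.

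Set $y^k_i=0$ for those items and $y_i^k=b_{ik}$ for the others. Each $y^k$ is a packing, by (5) and $D\ge0$. The point $v'=(\mathbb EW_i)_i$ lies in $\mathcal J$, and it is a target by (4) and (5). Moreover,
$$\Big\|v-\sum_k\lambda_ky^k-\theta'v'\Big\|_1\le(1-\theta')R\ell'.$$

Apply this construction to $w$, and then $j$ times to the successive points $v'$. Each error is multiplied by the product of the earlier ratios, so the errors telescope to at most $R\max\{\ell_0,\ell\}$. The last target has coefficient at most $\theta_0\theta^j$. Replacing it by a packing already used adds at most $n\theta_0\theta^j$. □

Two elementary facts will help us to construct steps.

**Remark 2.1.** Suppose that $N$ of the weights are equal and positive. Identity (4) depends only on the number $s_i$ of ones in those positions. Place these ones cyclically from a uniformly random starting position, so that each position has mean $\mathbb Es_i/N$. If $\sum_id_i\mathbb EW_i=Dw$ and (5) holds in all other positions, then taking expectations in (4) shows that (5) holds in these $N$ positions too.

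**Remark 2.2.** Suppose that nonnegative weights $a_1,\dots,a_\ell$ and a number $\tau>0$ satisfy $a_k\le\tau+\sum_{j>k}a_j$ for all $k$. Then every number in $[0,\tau+\sum_ka_k]$ equals $a^{\mathrm T}b+\tau W$ for some binary $b$ and some $W\in[0,1]$. It suffices to subtract each weight in turn whenever it fits. We call this the *greedy expansion*.

### 2.2 An explicit geometric rate

Let $m_i=\min\{w_i,1-w_i\}$, and let $\sigma$ be the largest number such that
$$\sum_im_i|\zeta^{\mathrm T}d_i|\ge\sigma\sum_i|\zeta^{\mathrm T}d_i|\qquad\forall\zeta\in\mathbb R^R.$$
For a single constraint, $\sigma=\sum_id_im_i/\sum_id_i$.

**Theorem 1.** *If $\sigma>0$ and $N=\lceil12/\sigma\rceil$, then for all $K\ge1$,*
$$e_K(w)\le n\,2^{-\lfloor K/N\rfloor}+RN.$$

*Proof.* Since $\sigma\le1/2$, we have $N\ge24$. Define
$$J_i=\begin{cases}[0,\,3/N]&\text{if }w_i<3/N,\\ [1-3/N,\,1]&\text{if }w_i>1-3/N,\\ [w_i-m_i/3,\;w_i+m_i/3]&\text{otherwise.}\end{cases}$$
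Then $w\in\mathcal J$. By Proposition 2.1 and $e_K(w)\le n$, it suffices to construct a step of length $N$ and ratio $1/2$ from each target $v\in\mathcal J$ into $\mathcal J$.

We use equal weights $1/(2N)$. By Remark 2.1, we need random integers $s_i\in[0,N]$ such that
$$W_i=2v_i-s_i/N\in J_i\qquad\text{and}\qquad\sum_id_i(\mathbb EW_i-w_i)=0.$$

If $w_i<3/N$, take $s_i=\lfloor2Nv_i\rfloor$. Treat the case $w_i>1-3/N$ by reflection. In both cases, $W_i\in J_i$ and $|W_i-w_i|\le3/N$.

For any other item, every integer $s_i$ with $W_i\in J_i$ is admissible, because
$$|s_i/N-w_i|\le2|v_i-w_i|+|W_i-w_i|\le m_i.$$
The possible values of $W_i$ have spacing $1/N$. By randomizing between the smallest and the largest, we can give $\mathbb EW_i-w_i$ any value of magnitude at most $m_i/3-1/N$.

Put $\alpha_i=\max\{0,m_i/3-1/N\}$, which vanishes in the first two cases. For every $\zeta$,
$$\sum_i\alpha_i|\zeta^{\mathrm T}d_i|\ge\Big(\frac\sigma3-\frac1N\Big)\sum_i|\zeta^{\mathrm T}d_i|\ge\frac3N\sum_i|\zeta^{\mathrm T}d_i|.$$
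By (3), the items in the third case can cancel the imbalance created by the others. □

### 2.3 The entropy rate

The *share* $\operatorname{sh}(B)$ of a set $B$ of items is the smallest number satisfying
$$\sum_{i\in B}|\zeta^{\mathrm T}d_i|\le\operatorname{sh}(B)\sum_i|\zeta^{\mathrm T}d_i|\qquad\forall\zeta\in\mathbb R^R.$$
The share is subadditive. For one constraint, it is the fraction of the total weight that belongs to $B$.

**Proposition 2.2.**

*(i) If $\operatorname{sh}(B)\le\eta\le1/2$, then any numbers $v_i\in[-1,1]$, $i\in B$, extend to a vector $v$ with $Dv=0$ and $|v_i|\le2\eta$ for $i\notin B$.*

*(ii) There are $\omega_i\ge0$ with $\sum_i\omega_i\le R$ such that $\operatorname{sh}(B)\le\sum_{i\in B}\omega_i$ for all $B$.*

*Proof.* Part (i) follows from (3) and $\eta/(1-\eta)\le2\eta$.

For (ii), choose a basis $v^1,\dots,v^{R'}$ of the row space of $D$ that has maximum absolute determinant among bases of vectors of unit $\ell_1$ norm. By Cramer's rule, the coefficients of any $v$ in this space have magnitude at most $\|v\|_1$. Hence $|v_i|\le\omega_i\|v\|_1$ with $\omega_i=\sum_j|v_i^j|$. Apply this to $v=D^{\mathrm T}\zeta$. □

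We next construct weights for which most numbers have many expansions modulo 1. Fix $h\in(0,1/2]$ and $\beta\in(2^{-\mathrm H(h)},1)$. In particular, $\beta>1/2$. For an integer $M$, put
$$L=M^2,\qquad \kappa=\min\Big\{1,\frac{2\beta-1}{1-\beta}\Big\},\qquad\tau_0=\frac{\beta^{L-M+1}}{1-\beta},\qquad\tau=\frac{\tau_0}h,\qquad\rho=\frac{h^2}{100L}.$$
We take $M$ large enough that $\tau<1$, and consider weights satisfying

$$a_j\in[0,1]\quad(j\le M),\qquad a_j\in[\beta^{j-M},(1+\kappa)\beta^{j-M}]\quad(M<j\le L). \tag{6}$$

Since $1+\kappa\le\beta/(1-\beta)$, these weights satisfy

$$\tau_0+\sum_{j>M}a_j\ge1,\qquad a_k\le\tau_0+\sum_{j>k}a_j\quad(1\le k\le L). \tag{7}$$

Let $J=[h/2,1-h/2]$. For $z\in\mathbb R/\mathbb Z$, define
$$\mathcal F(z)=\{(b,W)\in\{0,1\}^L\times J:\ a^{\mathrm T}b+\tau W\equiv z\pmod 1\}.$$
We call $z$ *rich* if $\operatorname{conv}\mathcal F(z)$ contains $q\mathbf 1+[-\rho,\rho]^{L+1}$ for every $q\in[h,1-h]$.

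**Proposition 2.3.** *For all sufficiently large $M$, there are weights satisfying (6) such that every $\mathcal F(z)$ is nonempty and every $z$ outside a set of measure at most $L^{-2}$ is rich.*

*Proof.* By (7) and Remark 2.2, the representative of $z-\tau h/2$ in $[0,1)$ equals $a^{\mathrm T}b+\tau_0W'$ for some $W'\in[0,1]$. Then $(b,h/2+hW')\in\mathcal F(z)$. This proves nonemptiness for all weights satisfying (6).

Now choose the $a_j$ independently and uniformly in their intervals. Let $\nu$ be the product distribution under which each $b_j$ is Bernoulli with mean $h$ and $W$ is uniform on $[h/2,3h/2]$. We write $\nu(b)$ for the probability of $b$ and $\nu(\varphi)$ for the mean of a function $\varphi$.

For $|\varphi|\le1$, the image of the signed measure $\varphi\nu$ under $(b,W)\mapsto a^{\mathrm T}b+\tau W \bmod 1$ has density

$$F_\varphi(z)=\frac1{\tau_0}\sum_{(b,W)\in\mathcal F(z),\;W\le3h/2}\nu(b)\,\varphi(b,W). \tag{8}$$

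We claim that, uniformly in $\varphi$,

$$\mathbb E_a\|F_\varphi-\nu(\varphi)\|_{L^1}\le\epsilon_M,\qquad\text{where }\epsilon_M=e^{-\Omega(M)}. \tag{9}$$

Call $b$ *typical* if, for each $j\in[M,L]$, its prefix of length $j$ has probability at most $\beta^j$. Since $\log_2(1/\beta)<\mathrm H(h)$, Hoeffding's inequality shows that atypical words have total probability at most $Le^{-\Omega(M)}$. Setting $\varphi$ to zero on these words changes the left side of (9) by at most twice this amount. We may thus assume that $\varphi$ vanishes on them.

Write $F_\varphi(z)=\sum_b\nu(b)G_b(z-a^{\mathrm T}b)$. The functions $G_b$ do not depend on $a$, and satisfy $\|G_b\|_{L^1}\le1$ and $\|G_b\|_\infty\le1/\tau_0$. Summing over typical words,
$$\|F_\varphi-\nu(\varphi)\|_{L^2}^2=\sum_{b,b'}\nu(b)\nu(b')\left[\int G_b(z)\,G_{b'}\big(z+a^{\mathrm T}(b-b')\big)\,dz-\int G_b\int G_{b'}\right].$$
Let $j$ be the first position in which $b$ and $b'$ differ, with $j=L+1$ if they are equal.

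- If $j\le M$, then $a^{\mathrm T}(b-b')$ is uniform modulo 1, so the bracket has mean zero.
- If $M<j\le L$, then $a^{\mathrm T}(b-b')$ has density at most $1/(\kappa\beta^{j-M})$ modulo 1. The bracket therefore has mean at most $2/(\kappa\beta^{j-M})$.
- If $j=L+1$, the same bound follows from $\|G_b\|_\infty\le1/\tau_0$.

By typicality, the pairs with a given $j>M$ have total probability at most $\beta^{j-1}$. The expected squared norm is thus at most $2L\beta^{M-1}/\kappa$. This proves (9).

Let $X=(b,W)-h\mathbf 1$. Apply (9) to the at most $(L+2)^2$ monomials of degree at most two in $X$. By averaging and Markov's inequality, there is a choice of $a$ for which
$$|F_\varphi(z)-\nu(\varphi)|\le\sqrt{\epsilon_M}$$
holds for all these monomials and all $z$ outside a set of measure at most $(L+2)^2\sqrt{\epsilon_M}$.

Fix such a $z$. By (8), $\mu(\varphi)=F_\varphi(z)$ defines a nonnegative measure on $\mathcal F(z)$, of mass at most 2. Let $Y=\zeta^{\mathrm T}X$ with $\|\zeta\|_1=1$. Under $\nu$, the coordinates of $X$ are independent and centered, with variances at least $h^2/12$. Consequently,
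$$|Y|\le1,\qquad|\mu(Y)|\le\sqrt{\epsilon_M},\qquad\mu(Y^2)\ge\frac{h^2}{12(L+1)}-\sqrt{\epsilon_M}.$$
Using $Y^2\le|Y|=2Y_+-Y$, we obtain for large $M$
$$\max_{\mathcal F(z)}Y\ge\frac14\Big(\frac{h^2}{12(L+1)}-2\sqrt{\epsilon_M}\Big)\ge\rho.$$
As $\zeta$ was arbitrary, $\operatorname{conv}\mathcal F(z)$ contains $h\mathbf 1+[-\rho,\rho]^{L+1}$.

Finally, the reflection $(b,W)\mapsto(\mathbf 1-b,1-W)$ maps $\mathcal F(z)$ onto $\mathcal F(\tau+\sum_ja_j-z)$. Outside a set of at most twice the previous measure, the convex hull therefore also contains the cube centered at $(1-h)\mathbf 1$. Such points are rich by convexity. For large $M$, the exceptional measure is below $L^{-2}$. □

**Theorem 2.** *Let $R\ge1$, $h\in(0,1/2]$ and $0<\varepsilon<\mathrm H(h)$. There is $\eta=\eta(R,h,\varepsilon)>0$, and for each $\delta\in(0,1/2)$ there is $A=A(R,h,\varepsilon,\delta)$, with the following property. Suppose that*

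*(a) $Dq=Dw$ for some $q\in[h,1-h]^n$, and*

*(b) the set $B_0=\{i:w_i\notin[\delta,1-\delta]\}$ has share at most $\eta$.*

*Then, for all $K\ge1$,*
$$e_K(w)\le A\big(n\,2^{-(\mathrm H(h)-\varepsilon)K}+1\big).$$

*Proof.* Take $\beta=2^{-(\mathrm H(h)-\varepsilon/2)}$ and the weights of Proposition 2.3. Put
$$L_0=\Big\lceil\frac2h\Big(2+\sum_{j=1}^La_j\Big)\Big\rceil=O(M),\qquad\ell=1+L_0+L,\qquad\eta=\rho/4.$$
We have $\ell=L+O(M)$ and $\tau=\beta^{L-O(M)}$. We can thus fix $M$, depending only on $R,h,\varepsilon$, so that
$$\tau\le2^{-(\mathrm H(h)-\varepsilon)\ell}\qquad\text{and}\qquad\frac{4R}{hL^2}\le\eta.$$
Set $J_i=[0,1]$ for $i\in B_0$ and $J_i=J$ otherwise. We construct the two kinds of step required by Proposition 2.1.

*The initial step.* Use $N=\lceil4/(\delta h)\rceil$ equal weights $(1-\delta)/N$ and ratio $\delta$. Expand the items of $B_0$ greedily.

For $i\notin B_0$, any $W_i\in J$ for which $N(w_i-\delta W_i)/(1-\delta)$ is an integer is admissible, since that integer lies in $[0,N]$. These values of $W_i$ have spacing at most $h/4$. Hence $\mathbb EW_i$ can be chosen anywhere in $[3h/4,1-3h/4]$, and in particular anywhere within $2\eta$ of $q_i$. By Proposition 2.2(i), we can arrange that $\sum_id_i\mathbb EW_i=Dq=Dw$. Remark 2.1 completes the step.

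*The repeated step.* Let $v\in\mathcal J$ be a target. For a number $a_0\in[0,1]$ chosen below, use the unnormalized weights
$$a_0,\ \underbrace{1,\dots,1}_{L_0},\ a_1,\dots,a_L$$
with remainder $\tau$. Their total is $T=a_0+L_0+\sum_{j=1}^La_j+\tau$. For each item we seek

$$Tv_i=a_0b_0+s+a^{\mathrm T}b+\tau W,\qquad b_0\in\{0,1\},\quad s\in\{0,\dots,L_0\}. \tag{10}$$

For $i\in B_0$, the greedy expansion provides a solution, by (7). For $i\notin B_0$, take any $b_0$ and any $(b,W)\in\mathcal F(Tv_i-a_0b_0)$. Equation (10) then defines an integer $s$, and
$$|s-L_0v_i|\le a_0+\sum_{j=1}^La_j+\tau\le hL_0/2.$$
Since $v_i\in J$, this integer lies in $[0,L_0]$.

Let $B_1$ consist of the items outside $B_0$ for which $Tv_i$ or $Tv_i-a_0$ is not rich. Both quantities are affine in $a_0$, with slopes of magnitude in $[h/2,1]$. If $a_0$ is uniform, each item thus belongs to $B_1$ with probability at most $4/(hL^2)$. By Proposition 2.2(ii), we can fix $a_0$ so that $\operatorname{sh}(B_1)\le\eta$.

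Choose any admissible solution of (10) for the items of $B_0\cup B_1$, a set of share at most $2\eta$. For each other item, richness allows us to give $(b_0,b,W)$ any mean in $q_i\mathbf 1+[-\rho,\rho]^{L+2}$. Apply Proposition 2.2(i) to the deviations from $q$, separately in each of these $L+2$ coordinates. Since $\rho=4\eta$, we can make the $d_i$-weighted sum of the means equal to $Dq=Dw$ in every coordinate.

Remark 2.1 balances the $L_0$ unit weights. Dividing by $T$ gives a step of length $\ell$ and ratio $\tau/T\le\tau$. For $K\ge N$, Proposition 2.1 now yields
$$e_K(w)\le n\,2^{-(\mathrm H(h)-\varepsilon)(K-N-\ell)}+R\max\{N,\ell\}.$$
For $K<N$, use $e_K(w)\le n$. □

## 3 Results for two-stage robust knapsack problems

### 3.1 Arbitrary uncertainty sets

**Corollary 3.1.** *In (1), let $\mathcal Y(x)=\{y\in\{0,1\}^n:y\le x,\ Dy\le C\}$ with $D\ge0$, and suppose that $\|f+Q\xi\|_\infty\le\Lambda$ on $\Xi$. Let $w$ consist of the fractional recourse coordinates of an optimal solution of (2), and restrict $D$ to these coordinates. Then $\mathrm{opt}_K-\mathrm{opt}\le\Lambda e_K(w)$. In particular, Theorems 1 and 2 bound the loss whenever $w$ satisfies their hypotheses.*

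*Proof.* Keep $x$ and the integral recourse coordinates. Replacing $w$ by a packing gives an element of $\mathcal Y(x)$. The objective of (2) is $\Lambda$-Lipschitz in $y$ for the $\ell_1$ norm. □

We now turn to the problem of [1, Section 4.1]. Item $i$ has weight $c_i$, repair weight $t_i$, profit $\bar p_i$, deviation $\hat p_i$ and outsourcing cost $f_i$, all positive. The variables $x_i,y_i,r_i$ indicate selection, production and repair.

An *item state* is a triple $s=(x,y,r)$ with $x\in\{0,1\}$ and $0\le r\le y\le x$. Its *load* is $cy+tr$. A *plan* assigns a state to each item, with total load at most $C\ge0$. For a compact convex set $\Xi\subseteq[0,1]^n$, the cost of a plan is
$$\Phi=\sum_i\big((f_i-\bar p_i)x_i-f_iy_i\big)+\max_{\xi\in\Xi}\sum_i\hat p_i\xi_i(y_i-r_i).$$
The value $\mathrm{opt}$ is the least cost of a convex combination of integral plans with a common $x$. The value $\mathrm{opt}_K$ allows at most $K$ of them.

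A state is *simple* if it has at most one fractional coordinate, and a plan is simple if all its states are. In a simple plan, an item with a fractional coordinate is *undecided*. For such an item, put
$$(d_i,w_i)=\begin{cases}(c_i,y_i)&\text{if $y_i$ is fractional,}\\(t_i,r_i)&\text{if $r_i$ is fractional.}\end{cases}$$
These data define $e_K(w)$ with $R=1$. Let $\Lambda=\max_i\max\{f_i,\hat p_i\}$.

**Proposition 3.1.** *Every plan can be made simple at an additional cost of at most $\Lambda$. Every simple plan satisfies $\mathrm{opt}_K\le\Phi+\Lambda e_K(w)$.*

*Proof.* Fix $x_i$ and $e_i=y_i-r_i$. Optimizing over $r_i\in[0,x_i-e_i]$ is a continuous knapsack problem with profits $f_i$ and weights $c_i+t_i$. It has an optimal solution with at most one variable strictly between its bounds. Setting that variable to zero costs at most $\Lambda$ and gives a simple plan. The second assertion follows as in Corollary 3.1. □

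Apply Proposition 3.1 to an optimal branch-and-price solution. If no item is undecided, one policy loses at most $\Lambda$. Otherwise, Theorem 1 gives
$$\mathrm{opt}_K-\mathrm{opt}\le\Lambda\big(n2^{-\lfloor K/N\rfloor}+N+1\big),\qquad N=\lceil12/\sigma\rceil,$$
where $\sigma$ is computed from the undecided items. The dependence on $1/\sigma$ cannot be removed.

**Example 3.1.** Let $c_i=f_i=\bar p_i=\hat p_i=1$ and $t_i=n$. Take an integral capacity $C=\sigma n$ with $0<\sigma\le1/2$, and let $\Xi=\{\xi\in[0,1]^n:\sum_i\xi_i\le n/2\}$. Producing each item with probability $\sigma$ costs $-\sigma n/2$. If $K\le1/(2\sigma)$, then $K$ policies together produce at most $n/2$ items. The adversary can cancel all their profits, so $\mathrm{opt}_K=0$.

### 3.2 The exact exponent for random instances

We now use the budgeted set $\Xi=\{\xi\in[0,1]^n:\sum_i\xi_i\le\Gamma\}$ of [1].

**Assumption 3.1.** *The $n$th instance consists of the first $n$ terms of an i.i.d. sequence of items $(c,t,\bar p,\hat p,f)$. Their distribution has a density and compact support in $(0,\infty)^5$, and $\hat p$ has a bounded density. Almost surely, $\Gamma/n\to\gamma$ and $C/n\to\bar C$ for constants $\gamma>0$ and $0<\bar C<\mathbb E[c]$.*

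For prices $u,\pi\ge0$ on the budget and the capacity, define
$$g(s;u,\pi)=(f-\bar p)x-fy+\pi(cy+tr)+\big(\hat p(y-r)-u\big)_+,\qquad\phi(u,\pi)=\min_sg(s;u,\pi),$$
$$\mathcal L(u,\pi)=\gamma u-\pi\bar C+\mathbb E\,\phi(u,\pi),\qquad V(u)=\max_{\pi\ge0}\mathcal L(u,\pi).$$

The minimizing state is explicit. An item can be protected by outsourcing, at extra cost $f-\pi c$, or by repair, at extra cost $\pi t$. Let $m$ be the smaller of these costs. For a state with $x=1$, let $e=y-r$, and let $o$ be the fraction assigned to the more expensive protection. Then

$$g=\pi c-\bar p+m(1-e)+(\hat pe-u)_++|f-\pi c-\pi t|\,o. \tag{11}$$

Let $\psi(u,\pi)$ be the smallest absolute value among the five quantities
$$f-\pi c-\pi t,\qquad m,\qquad\hat p-m,\qquad\hat p-u,\qquad\min_{s:\,x=1}g(s;u,\pi).$$
For fixed $u$ and $\pi>0$, we have $\psi>0$ almost surely. In that case the minimizer $s(u,\pi)$ is unique and simple. For $u>0$, the five signs determine which of its coordinates are binary, and their values. If it is fractional, it equals

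$$(1,\;u/\hat p,\;0)\qquad\text{or}\qquad(1,\;1,\;1-u/\hat p). \tag{12}$$

Furthermore,

$$g(s;u,\pi)-\phi(u,\pi)\ge\tfrac13\,\psi(u,\pi)\,\|s-s(u,\pi)\|_1. \tag{13}$$

Indeed, the wrong value of $x$ costs at least $\psi$. If both states have $x=1$, then (11) gives an excess of at least $\psi(o+|e-e'|)$, where $e'$ is the optimal value of $e$. The distance between the states is then at most $2(o+|e-e'|)$.

For $\pi>0$, the derivative of the concave function $\mathcal L(u,\cdot)$ is the expected load of $s(u,\pi)$ minus $\bar C$. Every minimizing state has load at least $c$ when $\pi(c+t)<\min\{f,\bar p\}$, and load zero when $\pi c>f$. The maximizers $\pi$ therefore lie in a compact subinterval of $(0,\infty)$ that does not depend on $u$.

For a given $u$, any two maximizers give the same state almost surely. To see this, note that the load of an item is nonincreasing in $\pi$ and has mean $\bar C$ at both maximizers. The two loads thus agree almost surely, and uniqueness of the minimizer then forces the states to agree.

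**Assumption 3.2.** *The function $V$ has a unique minimizer $u^*$. The state $s^*=s(u^*,\pi^*)$, where $\pi^*$ maximizes $\mathcal L(u^*,\cdot)$, is fractional with positive probability.*

**Remark 3.1.** For a given item distribution and $\bar C$, uniqueness fails for at most countably many $\gamma$. This is because each minimizer is a supergradient of the concave function $\gamma\mapsto\min_uV(u)$. The second condition says that a positive fraction of the items is treated adaptively. It implies $u^*>0$.

Define $(d^*,w^*)$ from $s^*$ as in Section 3.1, with $d^*=w^*=0$ when $s^*$ is binary. The *fill ratio of the undecided items* is
$$h=\frac{\mathbb E[d^*w^*]}{\mathbb E[d^*]}\in(0,1).$$

**Theorem 3.** *Under Assumptions 3.1 and 3.2, the following holds almost surely. For every $\varepsilon>0$ there is a finite $A$, which may depend on the sampled sequence, such that for all $n,K\ge1$,*
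$$A^{-1}n\,2^{-(\mathrm H(h)+\varepsilon)K}-A\;\le\;\mathrm{opt}_K-\mathrm{opt}\;\le\;A\,n\,2^{-(\mathrm H(h)-\varepsilon)K}+A.$$

*Proof.* We work on an event of probability one on which the limits in Assumption 3.1 hold and the empirical item distribution converges weakly. We also require that

$$\text{every interval of length $l$ contains $O(nl+\log n)$ of the numbers }\hat p_1,\dots,\hat p_n. \tag{14}$$

Property (14) follows from Chernoff's bound on a grid of mesh $(\log n)/n$ and the Borel–Cantelli lemma. Finitely many values of $n$ can be absorbed into $A$, so we take $n$ large.

*The Lagrangian bound.* Let
$$\mathcal L_n(u,\pi)=\Gamma u-\pi C+\sum_i\phi_i(u,\pi),\qquad V_n(u)=\max_{\pi\ge0}\mathcal L_n(u,\pi),\qquad V_n^*=\min_{u\ge0}V_n(u).$$
We may restrict $u$ to a fixed compact interval, since $\hat p$ is bounded. As above, the maximizers $\pi$ lie in a fixed compact subinterval of $(0,\infty)$. At such a maximizer, $C$ lies between the least and the greatest total load of minimizing states.

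Given a plan, choose $u$ attaining the minimum in the duality formula
$$\max_{\xi\in\Xi}\sum_i\hat p_i\xi_i(y_i-r_i)=\min_{u\ge0}\Big\{\Gamma u+\sum_i\big(\hat p_i(y_i-r_i)-u\big)_+\Big\},$$
and let $\pi$ maximize $\mathcal L_n(u,\cdot)$. Then

$$\Phi-V_n^*=\big[V_n(u)-V_n^*\big]+\pi\Big[C-\sum_i(c_iy_i+t_ir_i)\Big]+\sum_i\big[g_i(s_i;u,\pi)-\phi_i(u,\pi)\big]. \tag{15}$$

Every bracket is nonnegative. In particular, $\mathrm{opt}\ge V_n^*$.

*Stability.* Consider a sequence with $n\to\infty$ and $V_n(u_n)-V_n^*=o(n)$, and let $\pi_n$ be corresponding maximizers. Since $\mathcal L_n/n\to\mathcal L$ uniformly on compact sets, we have $u_n\to u^*$. After passing to a subsequence, $\pi_n$ converges to a maximizer $\pi^*$ of $\mathcal L(u^*,\cdot)$.

For $\Delta>0$, call an item *regular* if $\psi(u^*,\pi^*)>2\Delta$. For large $n$, each regular item has $\psi(u_n,\pi_n)\ge\Delta$ and the same five signs as at $(u^*,\pi^*)$. The upper limit of the proportion of irregular items tends to zero with $\Delta$. Together with (12) and weak convergence, this gives

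$$\frac1n\sum_{i\text{ undecided}}d_i\,\chi(w_i)\longrightarrow\mathbb E[d^*\chi(w^*)] \tag{16}$$

for every continuous $\chi$ on $[0,1]$ and every choice of simple minimizing states at $(u_n,\pi_n)$. The limit does not depend on $\pi^*$, so (16) holds along the original sequence.

*Upper bound.* Take prices attaining $V_n^*$. By (11), each item has a simple minimizer of least load and a simple minimizer of greatest load. Start with the former, whose total load is at most $C$. Switch to the latter one item at a time, stopping if the next switch would exceed $C$. The resulting simple plan has unused capacity $O(1)$, so its cost is at most $V_n^*+O(1)$.

By (16), the $d_i$-weighted distribution of its fractional coordinates converges weakly to a distribution on $(0,1)$ with mean $h$. We apply Theorem 2 with $R=1$ and a parameter $h'$ slightly below $\min\{h,1-h\}$. For large $n$, condition (a) holds with a constant vector $q$. Condition (b) holds for large $n$ once $\delta$ is fixed sufficiently small. Proposition 3.1 and the continuity and symmetry of $\mathrm H$ now give, for every $\varepsilon>0$,

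$$\mathrm{opt}_K-V_n^*\le A\,n\,2^{-(\mathrm H(h)-\varepsilon)K}+A. \tag{17}$$

This proves the upper bound. Taking $\varepsilon<\mathrm H(h)$ and letting $K\to\infty$ also gives

$$0\le\mathrm{opt}-V_n^*\le O(1). \tag{18}$$

*Lower bound.* Write $\vartheta=2^{-(\mathrm H(h)+\varepsilon)K}$. Suppose, for a contradiction, that there is a sequence of pairs $(n,K)$ with
$$K\to\infty,\qquad n\vartheta\ge1,\qquad\mathrm{opt}_K-V_n^*\le n\vartheta.$$
Take an optimal combination $s=\sum_{k=1}^K\lambda_ks^k$ of integral plans, with prices $(u,\pi)$ as in (15). The stability argument applies, and we pass to a subsequence on which the prices converge. Fix a small $\Delta>0$. By (13) and (15),

$$\sum_{i\text{ regular}}\|s_i-s_i(u,\pi)\|_1\le3n\vartheta/\Delta. \tag{19}$$

Call policy $k$ *heavy* if $\lambda_k\ge K\vartheta$. The remaining policies have total weight at most $K^2\vartheta$. A heavy policy has two properties.

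- It leaves $O(n/K)$ capacity unused. Indeed, the second bracket in (15) is the $\lambda$-weighted average of the unused capacities, and $\pi$ is bounded away from zero.
- For all but $3n/(\Delta K)$ regular items, it agrees with $s_i(u,\pi)$ in every coordinate in which that state is binary. Indeed, each disagreement contributes at least $\lambda_k$ to (19).

Let $U$ be the set of regular items for which $s_i(u,\pi)$ is fractional, with associated data $(d_i,w_i)$. Let $b_i^k$ be the corresponding coordinate of policy $k$. Recall that $C$ lies between the extreme total loads of minimizing states. The two properties therefore imply, for every heavy $k$,
$$\Big|\sum_{i\in U}d_i(b_i^k-w_i)\Big|\le O_\Delta(n/K)+O(\text{number of irregular items}),$$
where the last constant does not depend on $\Delta$.

Draw $I\in U$ with probability proportional to $d_I$. By (16), if $\Delta$ is small enough, then eventually $|U|=\Omega(n)$ and $\mathrm H(\mathbb Eb_I^k)\le\mathrm H(h)+\varepsilon/3$ for every heavy $k$. The random word $B=(b_I^k)_{k\text{ heavy}}$ thus has entropy at most $K(\mathrm H(h)+\varepsilon/3)$.

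Put $N=2^{K(\mathrm H(h)+2\varepsilon/3)}$, and call a word *frequent* if its probability is at least $1/N$. There are at most $N$ frequent words. Markov's inequality, applied to the negative log-probability of $B$, shows that $B$ is frequent with probability at least
$$1-\frac{\mathrm H(h)+\varepsilon/3}{\mathrm H(h)+2\varepsilon/3}>0.$$
Since the $d_i$ are bounded above and away from zero, $\Omega(n)$ items of $U$ have a frequent word.

By (19), all but $o(n)$ of these items satisfy $|w_i-\sum_k\lambda_kb_i^k|\le K^2\vartheta$. For each of them, $w_i$ is within $2K^2\vartheta$ of $\sum_{k\text{ heavy}}\lambda_kb_i^k$, which takes at most $N$ values. By (12) and $u\to u^*>0$, their deviations $\hat p_i$ lie in at most $2N$ intervals of length $O(K^2\vartheta)$. Property (14) bounds the number of such items by
$$O(NnK^2\vartheta+N\log n).$$
The first term is $nK^22^{-\varepsilon K/3}=o(n)$. The second is also $o(n)$, because $n\vartheta\ge1$ implies
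$$N\le n^{(\mathrm H(h)+2\varepsilon/3)/(\mathrm H(h)+\varepsilon)}.$$
This contradicts the existence of $\Omega(n)$ such items.

It follows that there is $K_0$ such that $\mathrm{opt}_K-V_n^*\ge n\vartheta-1$ for all $n$ and all $K\ge K_0$. For smaller $K$, use $\mathrm{opt}_K\ge\mathrm{opt}_{K_0}$. Together with (18), this proves the lower bound. □

The two bounds determine the number of policies to first order.

**Corollary 3.2.** *Under Assumptions 3.1 and 3.2, almost surely, for each $\alpha\in(0,1)$ the least $K$ with $\mathrm{opt}_K-\mathrm{opt}\le n^\alpha$ is*
$$(1+o(1))\,\frac{(1-\alpha)\log_2n}{\mathrm H(h)}.$$
*For each $\varepsilon>0$, the loss with $\lceil(1+\varepsilon)\log_2n/\mathrm H(h)\rceil$ policies stays bounded as $n\to\infty$.*

**Example 3.2.** Let the five item parameters be independent and uniform, with
$$c\in[1,1.1],\qquad f\in[1.5,1.6],\qquad\bar p\in[2,3],\qquad t,\hat p\in[1,2].$$
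Take $\gamma=(\ln2)/2$ and $\bar C=h_0\mathbb E[c]$, where $0<h_0<\ln2$. At $\pi=1$, every item has minimizing state $(1,\min\{1,u/\hat p\},0)$. Hence
$$\mathcal L(u,1)=\text{constant}+\gamma u-\tfrac12\,\mathbb E\min\{1,u/\hat p\},$$
which attains its minimum throughout $[0,1]$. The derivative in $\pi$ at $\pi=1$ vanishes only for $u=h_0/\ln2$. This value is therefore the unique minimizer of $V$.

Both assumptions hold, all items are undecided, and $h=h_0$ is the ratio of the capacity to the total weight. Since $h_0$ is arbitrary, Theorem 3 also shows that the exponent of Theorem 2 cannot be improved for any $h<1/2$.

## 4 Conclusion

Under our assumptions, each additional policy in a large random knapsack divides the loss asymptotically by $2^{\mathrm H(h)}$, until the loss reaches the value of a bounded number of items. The number of active columns in an exact solution can therefore greatly overstate the number of policies needed for a good one. The geometric bound of Theorem 1 requires no randomness, and its rate can be computed from a branch-and-price solution.

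Our results have three limitations. The constants in Theorems 2 and 3 are not explicit, so these theorems do not predict the losses measured in [1] for $K\le4$. The lower bound concerns a single capacity constraint. Finally, we do not determine how many further policies are needed to remove the last bounded part of the loss.
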